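# The price of centring: minimax estimation of community contrasts in sparse dynamic networks with degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicated dynamic networks can be described by smooth degree trajectories, smooth community connectivity and random subject effects, with the degree parameters centred within each community. For a fixed number $n$ of nodes, Li, von Sachs and Pircalabelu (2026) estimate this model from $M$ subjects and $T$ time points at the rate $(MT)^{-2/5}$. We determine how far this rate extends to large networks of density $\rho$, for the difference of two entries in a column of the connectivity matrix. Let $N=MTn\rho\ge1$ be the order of a node's total degree. We assume trajectories bounded in $C^2$, known communities of equal size, at least $\log n$ subjects, and growth conditions on the time grid. When $N$ exceeds a large multiple of $\log n$, the minimax pointwise error is of order
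$$(nN)^{-2/5}\exp\big\{\Theta\big((\log n)^3/N^2\big)\big\}.$$
The oracle rate $(nN)^{-2/5}$ is attainable if and only if $N\gtrsim(\log n)^{3/2}$, and no polynomial rate is attainable if $N=o(\log n)$. These losses come from the centring. In the same sparse regimes, the contrast defined by the multiplicative normalisation of Karrer and Newman can be estimated at the oracle rate.

**Keywords:** Replicated time-varying networks; Degree-corrected stochastic block model; Identifiability constraint; Minimax lower bound; Nonlinear functional.

## 1 Introduction

Many studies record a sequence of networks on the same nodes for each of several subjects. Li, von Sachs and Pircalabelu (2026) model the log-odds of an edge in such data as the sum of two degree parameters, a community parameter and a random subject effect. They identify the model by requiring the degree parameters to sum to zero in every community. For twice differentiable trajectories and a fixed number $n$ of nodes, their local likelihood estimator converges at the rate $(MT)^{-2/5}$.

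The motivation for smoothing over time is sparsity, whose effect a fixed-$n$ analysis leaves inside the constants. At density $\rho$ the data contain about $n^2\rho MT=nN$ edges, where $N=MTn\rho$ is the number per node. The natural large-network form of the rate for a community contrast is therefore $(nN)^{-2/5}$, which we call the *oracle rate*. The difficulty is that centring on the logit scale turns a community parameter into an average of many *log*-intensities. Each of these intensities is a curve seen through only about $N$ edges.

Existing theory does not say how large $N$ must be. Du et al. (2023) study kernel smoothing for individual node parameters in a growing dynamic β-model. Feng et al. (2026) find the minimax rate for one node parameter in a sparse static β-model. Pensky (2019) and Lee et al. (2026) estimate the whole array of time-varying edge probabilities. For a *linear* average of many curves, one observation per curve already gives the usual nonparametric rate (Cai and Yuan, 2011). Community detection suggests the threshold $N\asymp\log n$, the scale at which exact recovery becomes possible in multilayer block models (Paul and Chen, 2016).

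In this paper we show that, under Assumption 1 below, the threshold is $(\log n)^{3/2}$. Between a large multiple of $\log n$ and this threshold, the oracle rate is multiplied by $\exp\{\Theta((\log n)^3/N^2)\}$. For $1\le N\lesssim\log n$ we determine the order of the logarithm of the minimax risk. The main contribution is the lower bound, which hides a shift of the community parameter in correlations between many time scales of the degree trajectories. We know of no earlier result with this threshold or this penalty.

Several of our tools are borrowed. Moment-matching priors and polynomial estimators come from Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016), and Theorem 1(ii) is a bound of that familiar kind. Truncated products of multiscale estimators follow Kerkyacharian and Picard (1996) and Robins et al. (2008), with the index sets of Smolyak (1963). Removing logistic nuisance effects by conditioning is classical (Chamberlain, 1980; Graham, 2017). To decouple the nodes in the lower bound we use the logistic Bernoulli factory (Huber, 2017; Gonçalves et al., 2017).

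Section 2 describes the model and the two normalisations. Section 3 states the bounds and constructs the estimator, and Section 4 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

**Notations.** We write $\|f\|_{C^2}=\max_{0\le r\le2}\sup_{[0,1]}|f^{(r)}|$, $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The sum of the entries of a tuple $\boldsymbol r$ is $|\boldsymbol r|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $G,a,\bar\sigma,\kappa$ in Assumption 1. All bounds are for sufficiently large $n$.

## 2 Sparse mixed-effects degree-corrected block models

Let $u^t=t/T$ for $t=1,\dots,T$, and let $c_i\in\{1,\dots,G\}$ be the community of node $i$. Given the random effects $\boldsymbol\omega=(\omega_m(u^t))_{m,t}$, the edges $A_{m,ij}(u^t)$, $i<j$, are independent over pairs, subjects and times. They are Bernoulli variables with means $\tau_{m,ij}(u^t)$ given by
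$$\operatorname{logit}\tau_{m,ij}(u^t)=\log\rho+\theta_i(u^t)+\theta_j(u^t)+Z_{c_ic_j}(u^t)+\omega_m(u^t),\tag{1}$$
where $\boldsymbol Z$ is symmetric and
$$\sum_{i:c_i=g}\theta_i(u)=0\qquad\text{for all }g\text{ and }u.\tag{2}$$
This is the model of Li et al. (2026), with a known sparsity factor $\rho\in(0,1]$ taken out of $\boldsymbol Z$.

Fix a community $l$ and a grid point $u_0$, which may lie at the boundary. Our target is
$$\Delta=Z_{1l}(u_0)-Z_{2l}(u_0).$$
For $l=1$ it compares connectivity within a community with connectivity between two communities. We take a difference because a common shift of all entries of $\boldsymbol Z$ acts in the same way as the random effects.

Karrer and Newman (2011) instead fix the sum of the *multiplicative* degree parameters in each community. In model (1) this means fixing $\sum_{i:c_i=g}e^{\theta_i(u)}$. For communities of equal size, the corresponding contrast is
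$$\Delta^{\rm KN}=\Delta+\log\frac{\sum_{i:c_i=1}e^{\theta_i(u_0)}}{\sum_{i:c_i=2}e^{\theta_i(u_0)}}.$$
The two normalisations describe the same distribution of the networks, and $\Delta^{\rm KN}=\Delta$ when there is no degree heterogeneity.

## 3 Estimation

### 3.1 Minimax rates

**Assumption 1.** The constants $G\ge2$ and $a,\bar\sigma,\kappa>0$ are fixed.

(i) The memberships are known. Every community has $\nu=n/G$ nodes, and $\nu$ is even.

(ii) The parameter $(\boldsymbol\theta,\boldsymbol Z)$ belongs to the set $\Xi$ of trajectories that satisfy (2), $\|\theta_i\|_{C^2}\le a$ and $\|Z_{gg'}\|_{C^2}\le a$ for all $i,g,g'$.

(iii) The $M$ sequences $(\omega_m(u^t))_t$ are independent, and $\omega_m(u^t)\sim\mathcal N(0,\sigma^2(u^t))$ with $\sigma(u^t)\le\bar\sigma$. Their law does not depend on $(\boldsymbol\theta,\boldsymbol Z)$.

(iv) As $n\to\infty$, we have $N=MTn\rho\ge1$, $M\ge\log n$ and $MT\le n^\kappa$.

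(v) We have $(\log n)^2\le Mn^2\rho\le T^4$.

Part (ii) is the uniform version of the smoothness and boundedness conditions of Li et al. (2026). Part (iii) allows a subject's random effects to have any dependence over time. The first inequality in (v) asks for about $(\log n)^2$ edges per time point, counted over all nodes and subjects. The second says that the oracle bandwidth $(nN)^{-1/5}$ is at least the grid spacing. For example, $M=\lceil\log n\rceil$ and $T=\lceil\sqrt n\rceil$ satisfy (iv) and (v) for every $1\le N\le n$.

Define
$$\mathcal R_n=\inf_{\hat\Delta}\sup_{\Xi}\big\{\mathbb E(\hat\Delta-\Delta)^2\big\}^{1/2},\qquad x_n=\frac{(\log n)^3}{N^2},\qquad y_n=\frac{\log n}{\log\{2+(\log n)/N\}}.$$

**Theorem 1** (Lower bound). *Under Assumption 1, the following bounds hold, even if the law of the random effects is known.*

*(i) $\mathcal R_n\ge c\,(nN)^{-2/5}\exp\{c\min(x_n,\log n)\}$.*

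*(ii) If $N\le H\log n$ for a fixed $H$, then $\mathcal R_n\ge\exp(-Cy_n)$, where $C$ may depend on $H$.*

The exponent $3/2$ can be explained informally as follows. A single degree trajectory can be resolved down to the time scale $N^{-1/5}$. Its component at the finer scale $2^{-r}N^{-1/5}$ has size up to $N^{-2/5}4^{-r}$. Because the logarithm is nonlinear, the target contains the products of the components at scales $r$ and $s-r$, and about $\log n$ such pairs lie at the limit of detection. Their effects on the target add linearly, whereas their contributions to detectability add in squares. Together they can hide a shift of order $n^{-2/5}N^{-4/5}(\log n)^{3/5}=(nN)^{-2/5}x_n^{1/5}$. Products of about $x_n$ components produce the exponential factor.

**Theorem 2** (Upper bound). *Under Assumption 1, there is a constant $C_0$ such that the following bounds hold.*

*(i) If $N\ge C_0\log n$, then $\mathcal R_n\le C(nN)^{-2/5}\exp(Cx_n)$.*

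*(ii) If $N\le H\log n$ for a fixed $H$, then $\mathcal R_n\le\exp(-cy_n)$, where $c$ may depend on $H$.*

*Both bounds are attained by the estimator of Section 3.2, which uses the law of the random effects only through $\bar\sigma$.*

The two theorems match up to the values of the constants, and they give three necessary and sufficient conditions.

**Corollary 1.** *Under Assumption 1:*

*(a) $\mathcal R_n\asymp(nN)^{-2/5}$ if and only if $\liminf N/(\log n)^{3/2}>0$;*

*(b) $\mathcal R_n=(nN)^{-2/5}n^{o(1)}$ if and only if $N/\log n\to\infty$;*

*(c) $\mathcal R_n=n^{-o(1)}$ if and only if $N/\log n\to0$.*

In particular, at total degree $N=H\log n$ every estimator loses a power of $n$, however large the constant $H$ is. The next result traces this loss to the constraint (2).

**Proposition 1** (Multiplicative normalisation). *If Assumption 1 holds and $n\rho\le1$, the minimax root mean squared error for $\Delta^{\rm KN}$ over $\Xi$ is of exact order $(nN)^{-2/5}$.*

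By (v), the condition $n\rho\le1$ holds whenever $N\le n^{1/4}$. It thus covers every regime in which Theorem 1 shows a loss. For bounded $N$, the error is of order $n^{-2/5}$ for $\Delta^{\rm KN}$, but it is $\exp\{-\Theta(\log n/\log\log n)\}$ for $\Delta$.

**Remark 1.** Local likelihood with the oracle bandwidth cannot reach these regimes. A node has about $N(nN)^{-1/5}$ edges in the window, and this tends to zero when $N=o(n^{1/4})$. Lowering the effect of a node that is isolated throughout the window always increases the likelihood. For a nonnegative kernel, the unrestricted local likelihood then has no maximiser.

### 3.2 A multiscale estimator

**Step 1 (Conditioning).** Split community 1 into halves $I_1,I_2$ and community 2 into halves $I_1',I_2'$. Let $(I,I')$ consist of one half from each. Choose a set $V$ of $\nu/2$ nodes of community $l$, disjoint from $I\cup I'$. Put $d=\min(\nu/2,\lfloor1/\rho\rfloor)$. Partition $I\cup I'$ into sets $U$, each containing equally many nodes of $I$ and $I'$, with $2d\le|U|<4d$.

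For each $U$, $j\in V$, $m$ and $t$, record the label $i$ if $i$ is the *only* neighbour of $j$ in $U$. For each $(U,t)$, draw an independent Poisson number with mean $c_*|U|N/T$, where $c_*$ is a small constant. Keep that many labels in a fixed order, or all of them if there are too few. Let $X_i(t)$ count the retained labels equal to $i$.

Lemma S3 shows that, outside a negligible event, these counts are independent Poisson variables with means $c_*N\lambda_i(u^t)/T$, where
$$\lambda_i=\frac{e^{\eta_i}}{|U|^{-1}\sum_{i'\in U}e^{\eta_{i'}}},\qquad \eta_i=\theta_i+Z_{c_il},\qquad i\in U.\tag{3}$$
The random effects have disappeared. The denominators cancel in
$$\Delta_{I,I'}=\frac2\nu\Big\{\sum_{i\in I}\log\lambda_i(u_0)-\sum_{i\in I'}\log\lambda_i(u_0)\Big\},\tag{4}$$
and (2) gives $\Delta=(\Delta_{I_1,I_1'}+\Delta_{I_2,I_2'})/2$.

**Step 2 (Increments across scales).** Fix a node and drop its index. For $0<h\le1$, take $\lceil Th\rceil$ consecutive grid points that include $u_0$. Let $W_h(t)$ be the weights that evaluate the least-squares line through these points at $u_0$. A single point receives weight one.

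Assign each retained label at random to a pilot half or a main half. For each order $k$, distribute the main half at random among $k$ batches with counts $X^{(b)}(t)$, and set
$$\hat\lambda_h^{(b)}=\frac{2kT}{c_*N}\sum_tW_h(t)X^{(b)}(t).$$
Given a centre $\lambda^\circ\in[e^{-4a},e^{4a}]$ and bandwidths $h_r=2^{-r}h_0$, define
$$\hat D_0^{(b)}=\hat\lambda_{h_0}^{(b)}/\lambda^\circ-1,\qquad \hat D_r^{(b)}=\big(\hat\lambda_{h_r}^{(b)}-\hat\lambda_{h_{r-1}}^{(b)}\big)/\lambda^\circ\quad(r\ge1).$$
Their means $D_r$ sum to $F=\lambda(u_0)/\lambda^\circ-1$.

**Step 3 (Truncated products).** Estimate $\log\lambda(u_0)$ by
$$\hat\Lambda=\log\lambda^\circ+\sum_{k=1}^K\frac{(-1)^{k-1}}k\hat F_k,\tag{5}$$
where $\hat F_k$ is the following estimator of $F^k$.

For Theorem 2(i), let $\lambda^\circ$ be the local linear estimate from the pilot half with a small constant bandwidth, clipped to $[e^{-4a},e^{4a}]$. Take $K=\lceil\log_2(nN)\rceil$, and use $h_0=(k/N)^{1/5}$ at order $k$. For $p\ge1$, put $B_p=K^{p-1}/(p-1)!$ and $J_p=\min\{K,\tfrac15\log_2(nB_p)\}$. Set
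$$\hat F_k=\sum_{p=0}^k\binom kp\hat F_{k,p},\qquad \hat F_{k,p}=\Big(\prod_{b=p+1}^k\hat D_0^{(b)}\Big)\sum_{\boldsymbol r\in\mathbb N^p,\,|\boldsymbol r|\le J_p}\ \prod_{b=1}^p\hat D_{r_b}^{(b)},\tag{6}$$
where the last sum equals one if $p=0$.

For Theorem 2(ii), take $\lambda^\circ=e^{4a}$, $h_0=1$, $K=\lfloor c'y_n\rfloor$ and $J=C'K$, with $C'$ large and $c'$ small. Set
$$\hat F_k=\sum_{\boldsymbol r\in\mathbb N_0^k,\,|\boldsymbol r|\le J}\ \prod_{b=1}^k\hat D_{r_b}^{(b)}.\tag{7}$$

Finally, substitute (5) into (4), clip the result to $[-4a,4a]$, and average over the two pairs of halves. The sums in (6) and (7) are truncated convolutions, so they can be computed in polynomial time.

## 4 Discussion

Under Assumption 1, the rate of Li et al. (2026) extends to centred community contrasts in growing networks exactly down to total degree $(\log n)^{3/2}$. Their brain connectivity data have $N\approx10^5$ and lie far above this threshold. The restriction concerns networks in which each node has few recorded edges, where Proposition 1 favours the multiplicative normalisation.

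We have not determined the best constant in front of $x_n$ in the exponent. We also leave open unknown memberships, fewer than $\log n$ subjects, and adaptation to unknown smoothness. The estimator is designed to show that the lower bound is sharp, and we make no claim about its finite-sample performance.

# Supplementary Material

## S1 Proofs of the lower bounds

### S1.1 Definitions

**A submodel.** Call a function $f$ *admissible* if $\|f\|_{C^2}\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a small constant depending on $a$. Give each node of community 1 an admissible $f_i$, and set $f_i=0$ for all other nodes. Define
$$\bar\beta=\frac1\nu\sum_{i:c_i=1}\log(1-f_i),\qquad \theta_i=\{\log(1-f_i)-\bar\beta\}\mathbb 1(c_i=1),\qquad Z_{gg'}=\bar\beta\{\mathbb 1(g=1)+\mathbb 1(g'=1)\}.$$
For small $\varepsilon_0$ these parameters belong to $\Xi$. The odds of an edge are $\rho e^{\omega_m}(1-f_i)(1-f_j)$, and $\Delta=\bar\beta(u_0)$.

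Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**The coin experiment.** Let $e=(\{i,j\},m,t)$ be a potential edge, and write $u_e=u^t$. Given $\boldsymbol\omega$, draw independent geometric variables $\Gamma_e$ on $\mathbb N_0$ with means $\gamma_e=4\rho\exp\{\omega_m(u^t)\}$. In each of $\Gamma_e$ rounds, nodes $i$ and $j$ toss independent coins with heads probabilities $\{1-f_i(u_e)\}/2$ and $\{1-f_j(u_e)\}/2$. The statistician observes $\boldsymbol\omega$, all the $\Gamma_e$ and all the tosses.

**Priors.** Let $\mathcal S\subset\mathbb N_0$ be finite. Take functions $\varphi_r\ge0$, $r\in\mathcal S$, with $\bar f=\sum_r\varphi_r\le1/2$, such that
$$f(u;z,w)=\frac12\sum_{r\in\mathcal S}\varphi_r(u)\,(wz^r+w^{-1}z^{-r})$$
is admissible whenever $|z|=|w|=1$. Fix integers $k\ge2$ and $s\ge0$. Under the prior $\Pi_\pm$, the functions $f_i$ of community 1 are independent copies of $f(\cdot;z,w)$, where $(z,w)$ has density $1\pm\operatorname{Re}(z^sw^k)$ with respect to the uniform law on the torus. Since $k\ge2$, $f(u)$ has mean zero under both priors.

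**A generating function.** Square brackets denote coefficients of Laurent series, and $\preceq$ denotes inequality of all coefficients. Write $\tilde f=f(\cdot;\tilde z,\tilde w)$. For a node $i$, set
$$Y_e=\exp\{\bar f(u_e)^2\}\{1+f(u_e)\tilde f(u_e)\}-1,\qquad \Phi=\prod_{e\ni i}(1-\gamma_eY_e)^{-1},\qquad \Phi_{s,k}=[z^sw^k\tilde z^s\tilde w^k]\,\Phi,$$
with each factor expanded as a geometric series. Both $Y_e$ and $\Phi$ have nonnegative coefficients. Also put $\langle\psi,\psi'\rangle=\sum_{e\ni i}\gamma_e\psi(u_e)\psi'(u_e)$ for two functions $\psi,\psi'$. These quantities depend on $\boldsymbol\omega$ but not on $i$.

### S1.2 Preliminary lemmas

**Lemma S1.** *The networks of the submodel can be generated as a function of the coin experiment. Under Assumption 1, $\mathcal R_n\ge c(nN)^{-2/5}$, and the same bound holds for $\Delta^{\rm KN}$.*

**Lemma S2.** *(a) Given $\boldsymbol\omega$, the Kullback–Leibler divergence between the laws of the coin experiment under $\Pi_+$ and $\Pi_-$ is at most $4n\Phi_{s,k}$.*

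*(b) For real $z_*,w_*>0$, let $f_*=f(\cdot;z_*,w_*)$, and let $\Phi_*$ be the value of $\Phi$ at $z=\tilde z=z_*$, $w=\tilde w=w_*$. If $6\gamma_ef_*(u_e)^2\le1$ for all $e$, then $\Phi_*\le\exp(6\langle f_*,f_*\rangle)$.*

*(c) Let Assumption 1 hold with $N\le(\log n)^2$. If $n\Phi_{s,k}\le1/200$ with probability at least $0.9$, then*
$$\mathcal R_n\ge\frac{\mathcal D}8,\qquad\text{where}\quad \mathcal D=\frac{2^{1-k}}k\sum_{\boldsymbol r\in\mathcal S^k,\,|\boldsymbol r|=s}\ \prod_{b=1}^k\varphi_{r_b}(u_0).$$

*Proof of Lemma S1.* Declare $e$ present if both coins show heads in at least one round. With $\pi=(1-f_i)(1-f_j)/4$, the edge is absent with probability $\mathbb E(1-\pi)^{\Gamma_e}=(1+\gamma_e\pi)^{-1}$. Its odds are therefore $\gamma_e\pi$, as required. The edges are independent given $\boldsymbol\omega$.

Let $h=(nN)^{-1/5}$. Compare $f_i=0$ with $f_i=\varepsilon h^2\chi((\cdot-u_0)/h)$ for all nodes of community 1. Each toss contributes at most $\varepsilon^2h^4$ to the divergence, and only tosses within distance $h$ of $u_0$ contribute. Since $Th\ge1$, the expected number of such tosses is at most $CnNh$. The divergence is thus at most $C\varepsilon^2$, while the two values of $\Delta$ differ by at least $\varepsilon h^2$. For small $\varepsilon$, Le Cam's two-point method gives the bound. Both hypotheses have $\boldsymbol\theta=0$, so $\Delta^{\rm KN}=\Delta$ under each. □

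*Proof of Lemma S2.* (a) Condition on $\boldsymbol\omega$ and the $\Gamma_e$. The tosses of different nodes are then independent under either prior. Consider a node of community 1 with tosses at times $v_1,v_2,\dots$. Code tails by $\zeta_\alpha=1$ and heads by $\zeta_\alpha=-1$. Its likelihood relative to fair coins is $L=\prod_\alpha\{1+\zeta_\alpha f(v_\alpha)\}$. Let $L_\pm$ be the two prior means of $L$.

Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and the zero prior mean of $f$ give
$$L_-\ge\exp\Big\{-\sum_\alpha\bar f(v_\alpha)^2\Big\}.$$
As $L$ is invariant under $(z,w)\mapsto(1/z,1/w)$, we have $L_+-L_-=2[z^sw^k]L$. Under fair coins,
$$\mathbb E_0\{L(z,w)L(\tilde z,\tilde w)\}=\prod_\alpha\{1+f(v_\alpha)\tilde f(v_\alpha)\}.$$
The $\chi^2$-divergence for this node therefore satisfies
$$\mathbb E_0\frac{(L_+-L_-)^2}{L_-}\le4\,[z^sw^k\tilde z^s\tilde w^k]\prod_{e\ni i}(1+Y_e)^{\Gamma_e}.$$
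A geometric variable with mean $\gamma$ satisfies $\mathbb E\binom\Gamma p=\gamma^p$. By Tonelli's theorem, the right side has mean $4\Phi_{s,k}$ over the $\Gamma_e$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over nodes, which proves (a).

(b) Since $x+1/x\ge2$ for $x>0$, we have $f_*\ge\bar f$. At the given point, $Y_e\le\exp(1/4)(\bar f^2+f_*^2)\le3f_*^2$. Now use $(1-x)^{-1}\le\exp(2x)$ on $[0,1/2]$.

(c) By (a) and Pinsker's inequality, the two marginal laws of the data are within total variation distance $0.1+0.1$. The prior means of $\Delta$ differ by
$$2[z^sw^k]\sum_{p\ge1}\frac{f(u_0)^p}p\ \ge\ \frac2k[z^sw^k]f(u_0)^k=\mathcal D,$$
because all coefficients are nonnegative.

If $\mathcal D\le n^{-9/20}$, the claim follows from Lemma S1. Otherwise, since $\Delta$ has prior variance at most $C/n$, it lies within $\mathcal D/4$ of its mean with probability at least $0.9$ under each prior. Given an estimator, consider the test that selects the nearer prior mean. Its two error probabilities sum to at least $0.8$. Hence, under one of the priors, $|\hat\Delta-\Delta|\ge\mathcal D/4$ with probability at least $0.3$. This gives $\mathcal R_n\ge\mathcal D/8$. □

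### S1.3 Proof of Theorem 1: Lower bound

*Proof of part (i).* Put $\bar N=\max(N,\log n)$ and $\bar x=(\log n)^3/\bar N^2=\min(x_n,\log n)$. Let $k=\lfloor c_1\bar x\rfloor$, where $c_1\le1$ is a small constant chosen below. No other constant in Steps 1–4 depends on $c_1$. If $k<2$, then $\bar x$ is bounded and Lemma S1 suffices. Assume therefore that $k\ge2$, which implies $N\le(\log n)^{3/2}$.

**Step 1. Choice of the scales.** Set
$$q=\Big\lfloor\frac{\log_{32}n}{2k}\Big\rfloor,\qquad \mathcal S=\{q,\dots,4q\},\qquad h_r=2^{-r}(k/\bar N)^{1/5},\qquad \varphi_r(u)=\varepsilon h_r^2\,\chi\Big(\frac{u-u_0}{h_r}\Big).$$
Since $k\le c_1\log n$, we have $h_0\le1$, and $q$ exceeds any prescribed constant when $c_1$ is small. The derivatives of $\varphi_r$ vanish outside the sets $\{h_r/2<|u-u_0|<h_r\}$, which are disjoint. Hence $\|f\|_{C^2}\le C\varepsilon$ on the torus and $\bar f\le4\varepsilon/3$. A small fixed $\varepsilon$ thus meets the requirements of Section S1.1.

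We also have $16^q\le n^{2/(5k)}\le n^{1/5}$. It follows that $h_{4q}\ge(nN)^{-1/5}\ge1/T$. This is immediate if $\bar N=N$, and otherwise it holds because $k=\lfloor c_1\log n\rfloor\to\infty$. So the window $|u-u_0|\le h_r$ contains at most $3Th_r$ grid points for every $r\in\mathcal S$.

**Step 2. Control of the random effects.** The average of $\exp\{\omega_m(u^t)\}$ over all subjects and one such window has mean at most $C$. By independence of the subjects, its variance is at most $C/M$. There are $3q+1\le\log n\le M$ windows. By Chebyshev's inequality and the Gaussian tail bound, with probability at least $0.9$ all these averages are at most $C$ and $\max_{m,t}\exp\{\omega_m(u^t)\}\le n^{1/4}$. We work on this event. For $r,r'\in\mathcal S$ it gives
$$\langle\varphi_r,\varphi_{r'}\rangle\le C\bar Nh_r^2h_{r'}^2\min(h_r,h_{r'})=Ck\,32^{-(r+r')/2}\,2^{-|r-r'|/2}.\tag{S1}$$

**Step 3. Control of the divergence.** Take $z_*=\sqrt{32}$ and $w_*=q^{-1/2}$, and put $\psi_r=w_*z_*^r\varphi_r$. Since $w_*z_*^r\ge1$ on $\mathcal S$, we have $f_*\le\sum_r\psi_r$. By (S1),
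$$\max_{r\in\mathcal S}\langle\psi_r,f_*\rangle\le Ck/q,\qquad \langle f_*,f_*\rangle\le Ck.\tag{S2}$$
Moreover $f_*^2\le C16^q\le Cn^{1/5}$ and $\gamma_e\le4Nn^{-3/4}$. Lemma S2(b) therefore applies and gives $\Phi_*\le\exp(Ck)$. The series $\Phi$ also converges absolutely near the torus, so it can be differentiated term by term.

Differentiation in $w$ gives
$$w\,\partial_w\Phi=\Phi\sum_{e\ni i}\frac{\gamma_e\exp\{\bar f(u_e)^2\}}{1-\gamma_eY_e}\,\tilde f(u_e)\,w\,\partial_wf(u_e)\ \preceq\ \Phi^2\sum_{r\in\mathcal S}wz^r\langle\varphi_r,\tilde f\rangle.$$
Here we used $w\,\partial_wf\preceq\frac12\sum_r\varphi_rwz^r$, $\exp(\bar f^2)\le2$ and $(1-\gamma_eY_e)^{-1}\preceq\Phi$.

The coefficient of $z^sw^k\tilde z^s\tilde w^k$ on the left is $k\Phi_{s,k}$. On the right, where all coefficients are nonnegative, substitute $w=\tilde w=w_*$ and $\tilde z=z_*$. Let $\Psi(z)$ be the resulting value of $\Phi^2$. Then
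$$k\Phi_{s,k}\,w_*^{2k}z_*^{2s}\le\sum_{r\in\mathcal S}\langle\psi_r,f_*\rangle\,z_*^{s-r}[z^{s-r}]\Psi\le\Phi_*^2\max_{r\in\mathcal S}\langle\psi_r,f_*\rangle.$$
By (S2), there is a constant $C_1\ge1$, independent of $s$, $k$ and $q$, such that
$$200\,\Phi_{s,k}\le C_1^k\,q^{k-1}\,32^{-s}.$$
We choose $s=\lceil\log_{32}(nC_1^kq^{k-1})\rceil$, so that Lemma S2(c) applies.

**Step 4. Separation of the targets.** For small $c_1$, the integer $q$ is large enough that
$$2q\le s/k\le2q+3+\log_{32}(C_1q)\le3q.$$
Set $s_0=0$ and $s_k=s$. For $1\le b<k$, choose any integer $s_b$ with $0\le s_b-\lfloor bs/k\rfloor\le q$. Every increment $s_b-s_{b-1}$ then lies in $\mathcal S$. Hence at least $q^{k-1}$ tuples in $\mathcal S^k$ have sum $s$, and
$$\mathcal D\ge\frac{2^{1-k}}k\,\varepsilon^k(k/\bar N)^{2k/5}\,4^{-s}q^{k-1}.$$
Now $4^{-s}\ge(32nC_1^kq^{k-1})^{-2/5}$ and $q\ge c(\log n)/k$. For some constant $c_2>0$, these bounds give
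$$\mathcal D\ge c^k(n\bar N)^{-2/5}\Big(\frac{k^2q^3}{\bar N^2}\Big)^{(k-1)/5}\ge(n\bar N)^{-2/5}\Big(\frac{c_2\bar x}k\Big)^{(k-1)/5}.$$
Take $c_1\le c_2/3$. Since $k-1\ge c_1\bar x/3$, we obtain $\mathcal D\ge(n\bar N)^{-2/5}\exp(c_1\bar x/15)$. If $\bar N\ne N$, then $\bar x=\log n$, and the factor $(N/\bar N)^{2/5}\ge(\log n)^{-2/5}$ is absorbed by halving the constant in the exponent. □

*Proof of part (ii).* Take $\mathcal S=\{0\}$, $\varphi_0\equiv\varepsilon_0$, $s=0$ and $k=\lceil C_2y_n\rceil$, with $C_2$ large. With probability at least $0.9$, we have $\langle1,1\rangle\le CN$ and $\max_{m,t}\exp\{\omega_m(u^t)\}\le n^{1/4}$.

Put $v=(\log n)/N\ge1/H$. On this range, $v/\{\sqrt{2+v}\,\log(2+v)\}$ is bounded below by a constant $c_H>0$. Hence $k/N\ge c_HC_2\sqrt{2+v}\ge1$.

Apply Lemma S2(b) with $z_*=1$ and $w_*=\sqrt{k/N}$, for which $f_*^2\le k/N=O(\log n)$. For large $C_2$ this gives
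$$\Phi_{0,k}\le w_*^{-2k}\Phi_*\le(CN/k)^k\le(2+v)^{-k/2}\le n^{-2}.$$
Lemma S2(c) now yields $\mathcal R_n\ge(\varepsilon_0/2)^k/(4k)\ge\exp(-Cy_n)$. □

## S2 Proofs of the upper bounds

### S2.1 Preliminary lemmas

The functions in (3) satisfy $e^{-4a}\le\lambda_i\le e^{4a}$ and $\|\lambda_i\|_{C^2}\le C$.

**Lemma S3.** *Under Assumption 1, for a suitable constant $c_*$, the counts $X_i(t)$, $i\in I\cup I'$, $1\le t\le T$, can be coupled with independent Poisson variables with means $c_*N\lambda_i(u^t)/T$. The two arrays agree with probability at least $1-(nN)^{-1}$.*

**Lemma S4.** *Let the counts be exactly Poisson, and fix $\lambda^\circ\in[e^{-4a},e^{4a}]$ and $h_0\le1$. Then $|D_0-F|\le Ch_0^2$, $|D_r|\le Ch_0^24^{-r}$ for $r\ge1$, and*
$$\big|\operatorname{Cov}(\hat D_r^{(b)},\hat D_{r'}^{(b)})\big|\le\frac{Ck}{Nh_0}\,2^{\min(r,r')}\qquad(r,r'\ge0).\tag{S3}$$
*Further, let $\mathcal J$ be a finite set of $p$-tuples, $p\le k$. If $|\mathbb E\hat D_r^{(b)}\hat D_{r'}^{(b)}|\le v\,2^{\min(r,r')}$ for all indices $r,r'$ occurring in $\mathcal J$, then*
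$$\mathbb E\Big(\sum_{\boldsymbol r\in\mathcal J}\prod_{b=1}^p\hat D_{r_b}^{(b)}\Big)^2\le(6v)^p\sum_{\boldsymbol r\in\mathcal J}2^{|\boldsymbol r|}.\tag{S4}$$

*Proof of Lemma S3.* Different trials $(U,j,m,t)$ involve disjoint sets of potential edges, so they are independent given $\boldsymbol\omega$. A trial records the label $i$ with probability
$$\rho\,e^{\theta_j+\omega_m}\,e^{\eta_i}\prod_{i'\in U}(1-\tau_{m,i'j}),$$
with all functions evaluated at $u^t$. Given $\boldsymbol\omega$ and the set of trials that record a label, the labels are therefore independent with probabilities $\lambda_i(u^t)/|U|$.

Let $\omega_*$ be a large constant. The probability that, at some time point, more than half of the subjects have $|\omega_m|>\omega_*$ is at most
$$T\,2^M\big[2\exp\{-\omega_*^2/(2\bar\sigma^2)\}\big]^{M/2}.$$
By Assumption 1(iv), this is at most $(2nN)^{-1}$. If $|\omega_m|\le\omega_*$, the product over $U$ above is at least $\exp(-C|U|\rho)\ge c$. The trial then records a label with probability at least $c|U|\rho$.

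Outside the exceptional event, each pair $(U,t)$ thus yields at least $4c_*|U|N/T$ labels in conditional expectation, for a suitable $c_*$. By Assumption 1(v),
$$|U|N/T\ge\min(Mn^2\rho/G,\,Mn)\ge(\log n)^2/G.$$
Chernoff's bound shows that the number of labels exceeds $2c_*|U|N/T$, and the Poisson draw does not, except with probability $2\exp\{-c(\log n)^2\}$. There are at most $nT$ pairs $(U,t)$, so a union bound applies.

Finally, extend each list of labels to an infinite independent sequence with the same law. The counts among the first Poisson number of terms are independent Poisson variables with the stated means. They equal the $X_i(t)$ whenever no list is too short. □

*Proof of Lemma S4.* Suppose the window has $n_h=\lceil Th\rceil\ge2$ points, with mean index $\bar t$, and let $t_0=Tu_0$. The weights are
$$W_h(t)=\frac1{n_h}+\frac{12(t_0-\bar t)(t-\bar t)}{n_h(n_h^2-1)}.$$
Hence $|W_h(t)|\le4/(Th)$ and $\sum_t|W_h(t)|\le4$, and both bounds also hold for a single point. The weights reproduce affine functions and are supported within distance $h$ of $u_0$. Therefore $|\mathbb E\hat\lambda_h^{(b)}-\lambda(u_0)|\le Ch^2$, which gives the bounds on the $D_r$.

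By Poisson thinning, the batches are independent, and
$$\big|\operatorname{Cov}(\hat\lambda_h^{(b)},\hat\lambda_{h'}^{(b)})\big|\le\frac{CkT}N\sum_t|W_h(t)W_{h'}(t)|\le\frac{Ck}{N\max(h,h')}.$$
This proves (S3). By independence of the batches, the left side of (S4) is at most
$$v^p\sum_{\boldsymbol r,\boldsymbol r'\in\mathcal J}2^{(|\boldsymbol r|+|\boldsymbol r'|)/2}\prod_{b=1}^p2^{-|r_b-r_b'|/2}.$$
Now use $2^{(|\boldsymbol r|+|\boldsymbol r'|)/2}\le(2^{|\boldsymbol r|}+2^{|\boldsymbol r'|})/2$ and $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$. □

### S2.2 Proof of Theorem 2: Upper bound

It suffices to treat one pair $(I,I')$. Both $\Delta_{I,I'}$ and its clipped estimator lie in $[-4a,4a]$. An event of probability $O((nN)^{-1})$ therefore adds only $O((nN)^{-1/2})$ to the root mean squared error. By Lemma S3, we may assume that the counts are exactly Poisson.

For an estimator based on one node, define its *cost* as
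$$|\text{bias}|+n^{-1/2}\,(\text{standard deviation}),$$
conditionally on $\lambda^\circ$. Costs are subadditive, even for dependent terms. Since the nodes are independent, the conditional root mean squared error for (4) is at most a constant times the largest cost of $\hat\Lambda$ over the nodes.

*Proof of part (i).* **Step 1. Control of the pilot.** Let $\delta=1/50$. A small constant bandwidth makes the bias of the pilot as small as we wish. The pilot is a weighted sum of Poisson variables whose weights and variance are $O(1/N)$. Bernstein's inequality gives $\mathbb P(|F|>\delta)\le2\exp(-cN)$. For large $C_0$, all nodes thus have $|F|\le\delta$ with probability at least $1-(nN)^{-1}$. We condition on such pilots. The Taylor remainder in (5) is then at most $2^{-K}\le(nN)^{-1}$.

Since $K\le C\log n$, the bandwidth $h_0=(k/N)^{1/5}$ is uniformly small for $k\le K$ when $C_0$ is large. It satisfies $k/(Nh_0)=h_0^4$. Lemma S4 gives
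$$\mathbb E\hat D_0^2\le(2\delta)^2,\qquad \operatorname{Var}(\hat D_0)\le Ch_0^4,\qquad |\mathbb E\hat D_r\hat D_{r'}|\le Ch_0^4\,2^{\min(r,r')}\quad(r,r'\ge1).$$
By the binomial theorem, $F^k=\sum_p\binom kpF_{k,p}$ with $F_{k,p}=D_0^{k-p}(\sum_{r\ge1}D_r)^p$. We bound the cost of $\hat F_{k,p}$ as an estimator of $F_{k,p}$.

**Step 2. Terms with $p=0$.** These terms are unbiased, and their variances are
$$(\mathbb E\hat D_0^2)^k-D_0^{2k}\le Ck(2\delta)^{2(k-1)}(k/N)^{4/5}.$$
Their total cost is at most $Cn^{-1/2}N^{-2/5}$.

**Step 3. Terms with $p\ge1$.** The number of tuples in $\mathbb N^p$ with sum $s$ is $\binom{s-1}{p-1}$. It is at most $B_p$ for $s\le K$, and at most $2^s$ for every $s$. The absolute bias of $\hat F_{k,p}$ is therefore at most
$$(2\delta)^{k-p}(Ch_0^2)^p\Big(\sum_{J_p<s\le K}B_p4^{-s}+2^{-K}\Big)\le(2\delta)^{k-p}(Ch_0^2)^p\big\{2B_p(nB_p)^{-2/5}+n^{-1}\big\}.$$
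By (S4), its standard deviation is at most
$$(2\delta)^{k-p}(Ch_0^2)^p\big\{2B_p(nB_p)^{1/5}\big\}^{1/2}.$$
Since $B_p\ge1$ for $p\le K$, its cost is at most
$$(2\delta)^{k-p}\,C^p\,(k/N)^{2p/5}\,B_p^{3/5}\,n^{-2/5}.$$

**Step 4. Summation.** The inequalities $\binom kp\le2^k$, $k^p\le p!\,e^k$ and $4e\delta<1/2$ give
$$\sum_{k\ge p}\binom kp(2\delta)^{k-p}k^{2p/5}\le C^p(p!)^{2/5}.$$
The total cost of the terms with $p\ge1$ is thus at most
$$n^{-2/5}\sum_{p\ge1}C^p\,\frac{(p!)^{2/5}}{N^{2p/5}}\Big\{\frac{K^{p-1}}{(p-1)!}\Big\}^{3/5}\le C(nN)^{-2/5}\sum_{j\ge0}\Big\{\frac{(Cx_n)^j}{j!}\Big\}^{1/5}.$$
Finally, $(Cx_n)^j/j!\le32^{-j}\exp(32Cx_n)$, so the last sum is at most $2\exp(32Cx_n/5)$. □

*Proof of part (ii).* Here $-1+e^{-8a}\le F\le0$, so the Taylor remainder in (5) is at most $C\exp(-cK)$. With $h_0=1$, Lemma S4 gives, for all $r,r'\ge0$ and $k\le K$,
$$|D_r|\le C4^{-r},\qquad |\mathbb E\hat D_r\hat D_{r'}|\le C(1+K/N)\,2^{\min(r,r')}.$$
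At most $2^{s+k}$ tuples in $\mathbb N_0^k$ have sum $s$. The total bias from the truncation in (7) is therefore at most $C^K2^{-J}$. This is at most $\exp(-K)$ once $C'$ is large.

With $C'$ fixed, (S4) bounds the variance of $\hat\Lambda$ by $\{C(1+K/N)\}^K$. For small $c'$ we have $K\le\log n$ and
$$K\log\{C(1+K/N)\}\le Cc'y_n\log\{2+(\log n)/N\}\le\tfrac12\log n.$$
The cost is thus at most $C\exp(-cK)+n^{-1/4}$. Since $y_n\to\infty$ and $y_n\le\log_2n$, this cost and the additional term $O((nN)^{-1/2})$ are together at most $\exp(-cy_n)$. □

### S2.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The conditions in (a) and (b) say that $x_n=O(1)$ and $x_n=o(\log n)$, respectively. They are sufficient by Theorem 2(i) and Lemma S1, and necessary by Theorem 1(i).

For (c), if $N=o(\log n)$, then $y_n=o(\log n)$. Theorem 1(ii) and the trivial bound $\mathcal R_n\le2a$ give $\mathcal R_n=n^{-o(1)}$. Conversely, suppose that $N/\log n$ is bounded away from zero along a subsequence. Choose $H\ge C_0$ so large that Theorem 2(i) gives $\mathcal R_n\le Cn^{-1/5}$ whenever $N\ge H\log n$. For the other terms of the subsequence, $y_n\asymp\log n$, and Theorem 2(ii) gives a polynomial rate. □

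*Proof of Proposition 1.* The lower bound is part of Lemma S1. For the upper bound, $n\rho\le1$ implies $d=\nu/2$, so the partition in Section 3.2 consists of the single set $U=I\cup I'$.

Sum the counts over $I$ and apply the weights $W_h$ with $h=(nN)^{-1/5}$. After rescaling, this estimates the average of $\lambda_i(u_0)$ over $I$. For exactly Poisson counts, the bias is $O(h^2)$ and the variance is $O((nNh)^{-1})$. Do the same for $I'$, clip both estimates to $[e^{-4a},e^{4a}]$, and take their ratio. By Lemma S3, this estimates each of the ratios
$$Q_{bb'}=\sum_{i\in I_b}e^{\eta_i(u_0)}\Big/\sum_{i\in I'_{b'}}e^{\eta_i(u_0)},\qquad b,b'\in\{1,2\},$$
with root mean squared error $O((nN)^{-2/5})$. The ratios and their estimates lie in a fixed compact subset of $(0,\infty)$. On that set,
$$\Delta^{\rm KN}=\log\frac{Q_{11}+Q_{21}}{1+Q_{11}/Q_{12}}$$
is a Lipschitz function of the ratios, which completes the proof. □
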